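\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Du}{\Delta u^k}

\title{Superlinear convergence of Hessian informed mirror descent\\ by cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yan (Hessian informed mirror descent, arXiv:2106.13477) showed that linearly constrained mirror descent converges superlinearly under the Dennis--Mor\'e condition. We give a short proof of their theorem. The condition and the update form a chain of asymptotic equivalences with the same matrix at both ends, and cancelling that matrix gives the rate. Acceptance of the unit step follows from the rate and needs no second Dennis--Mor\'e estimate. The Hessian of the objective need only exist at the solution. We also show that the line search forces the iterates to converge, which the original argument takes for granted.
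\end{abstract}

\section{Introduction}
Let $f$ be a differentiable convex function on an open convex set $\Omega\subset\RR^n$, and suppose that
\begin{equation}\label{problem}
\min_{u\in\Omega:\,Au=b} f(u)
\end{equation}
has exactly one solution $u^*$. Given a strongly convex $\Phi\in C^2(\Omega)$, a feasible $u^0$ and stepsizes $\eta_k\in(0,1]$, mirror descent is the iteration
\begin{equation}\label{MD}
\nabla\Phi(u^{k+1})-\nabla\Phi(u^k)=-\eta_k\bigl(\nabla f(u^k)+A^\top c_k\bigr),\qquad Au^{k+1}=b.
\end{equation}
As usual, we take the mirror step to be solvable: for each $p\in\RR^n$ there is a feasible $u$ with $\nabla\Phi(u)-p\in\operatorname{range}A^\top$. (The local analysis uses only that the steps under discussion exist.) Write $\Du=u^{k+1}-u^k$ and fix $\alpha\in(0,\frac12)$. A step is \emph{acceptable} if it passes the Armijo test
\begin{equation}\label{armijo}
f(u^k+\Du)\le f(u^k)+\alpha\nabla f(u^k)^\top\Du .
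\end{equation}

Building on Ying \cite{Ying}, Wang and Yan \cite{WY} choose $\Phi$ so that it both keeps the iterates in $\Omega$ and imitates the curvature of $f$. They measure the imitation by the Dennis--Mor\'e condition
\begin{equation}\label{DM}
\bigl\|\bigl(G_k-\nabla^2f(u^*)\bigr)\Du\bigr\|=o(\|\Du\|),\qquad G_k=\int_0^1\nabla^2\Phi(u^k+s\Du)\,\mathrm{d}s .
\end{equation}
Their main result \cite[Theorem~6]{WY} says that if \eqref{DM} holds, and near $u^*$ the function $f$ is strongly convex with Lipschitz Hessian, then
\begin{equation}\label{super}
\|u^{k+1}-u^*\|=o(\|u^k-u^*\|).
\end{equation}
Two conventions are implicit in their proof: the unit step is taken whenever it is acceptable, and $u^k\to u^*$. Section~\ref{sec:ex} shows that neither can simply be dropped.

The proof in \cite{WY} uses \eqref{DM} twice. First, a Taylor formula with integral remainder and the Lipschitz bound on $\nabla^2f$ show that the unit step becomes acceptable. Then the residual $\nabla f(u^{k+1})+A^\top c_k$ is estimated by linearizing between consecutive iterates, and strong convexity turns this into a bound on the error. The residual argument is that of Dennis and Mor\'e \cite{DM74}. Their theorem was extended to equality constraints by Boggs, Tolle and Wang \cite{BTW}, with a short derivation by Stoer and Tapia \cite{ST}. Dontchev \cite{Don} extended it to generalized equations under weak differentiability assumptions, and Lee, Sun and Saunders \cite{LSS} treated proximal Newton-type methods.

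Our proof never looks at the residual at $u^{k+1}$, so it needs neither the estimate of that residual nor the error bound. Once the constraint is eliminated, and with $H=\nabla^2f(u^*)$, the whole argument for unit steps is
\[
H\Du\;\sim\;\nabla\Phi(u^{k+1})-\nabla\Phi(u^k)\;=\;-\nabla f(u^k)\;\sim\;H(u^*-u^k),
\]
where $\sim$ means equality up to a vanishing relative error. Cancelling $H$ leaves $\Du\sim u^*-u^k$, which is \eqref{super}. A second cancellation handles the line search.

The ingredients are classical, and our contribution is the way they are put together. Dennis and Mor\'e \cite{DM74,DM77} already read their condition as saying that the step approaches the Newton step in length and direction. The idea of deducing the Armijo test from the superlinear accuracy of the trial point appears in Facchinei \cite{Fac}; see also \cite[Theorem~5.10]{TSP}. The supplementary global result is a variant of those in \cite{AT,LRC}. It combines their telescoping of Bregman divergences with a bound familiar from the subgradient method \cite{Shor}. None of these results is used without proof.

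The rest of the paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:red} eliminates the constraint and gives the rules for $\sim$.
\item Section~\ref{sec:global} shows that the line search forces $u^k\to u^*$. A reader who grants this convergence, as \cite{WY} does, can skip it.
\item Section~\ref{sec:local} proves the theorem of Wang and Yan, including acceptance of the unit step, without the Lipschitz hypothesis.
\item Section~\ref{sec:ex} illustrates the hypotheses with two examples.
\end{itemize}
Section~\ref{sec:end} concludes.

\section{Reduction of the mirror descent (\ref{MD})}\label{sec:red}
Let the columns of $Z$ be an orthonormal basis of $\ker A$, and replace $f$ and $\Phi$ by
\[
x\mapsto f(u^*+Zx)-f(u^*),\qquad x\mapsto\Phi(u^*+Zx).
\]
Gradients are multiplied by $Z^\top$, which removes $A^\top c_k$ from \eqref{MD}. Distances and the test \eqref{armijo} are unchanged, and the left side of \eqref{DM} can only decrease. In all proofs we may therefore assume that
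\[
\text{there is no constraint},\qquad u^*=0,\qquad f(0)=0,\qquad \nabla f(0)=0 .
\]
Solvability now says that $\nabla\Phi$ is onto. An iteration that reaches $0$ stays there, so we also assume that $u^k\ne0$ for all $k$.

For sequences of vectors, write $a_k\sim b_k$ if $a_k-b_k=o(\|b_k\|)$. The triangle inequality then gives $\|a_k\|=(1+o(1))\|b_k\|$, so $o(\|a_k\|)$ and $o(\|b_k\|)$ mean the same thing. Hence $\sim$ is symmetric and transitive. Both sides may be multiplied by any sequence of scalars. A fixed invertible matrix changes norms by factors bounded above and away from zero, so it may be applied to both sides or cancelled from both.

Let $d=d(x,t)$ denote the mirror step from $x$ with stepsize $t$, defined by
\begin{equation}\label{step}
\nabla\Phi(x+d)-\nabla\Phi(x)=-t\nabla f(x).
\end{equation}
Thus $\Du=d(u^k,\eta_k)$. If $\sigma>0$ is the convexity modulus of $\Phi$, pairing \eqref{step} with $d$ gives $\sigma\|d\|^2\le-t\nabla f(x)^\top d$. So $\nabla f(x)^\top d\le0$ and $\sigma\|d\|\le t\|\nabla f(x)\|$. In particular, if $x^k\to x\in\Omega$ and $t_k\nabla f(x^k)\to0$, then $d(x^k,t_k)\to0$, and \eqref{step} with the continuity of $\nabla^2\Phi$ gives
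\begin{equation}\label{lin}
\nabla^2\Phi(x)\,d(x^k,t_k)\sim-t_k\nabla f(x^k).
\end{equation}

\section{Convergence of the iterates}
We treat convergence first and its rate second. The two arguments are independent.

\subsection{Global convergence}\label{sec:global}
By \emph{backtracking} we mean that $\eta_k$ is the first of $1,\theta,\theta^2,\dots$ that gives an acceptable step, where $\theta\in(0,1)$ is fixed. The next statement also covers falling back on a fixed acceptable stepsize, such as the one in \cite[Proposition~1]{WY}.

\begin{proposition}[Global convergence]\label{prop}
Backtracking terminates at every iteration. If the $\eta_k$ are found by backtracking, or if all steps are acceptable and $\inf_k\eta_k>0$, then $u^k\to u^*$.
\end{proposition}

\begin{proof}
Recall that a differentiable convex function is $C^1$. Let $x^k\to x\in\Omega\setminus\{0\}$ and $t_k\to0^+$, and put $d^k=d(x^k,t_k)$. Since $\nabla f(x)\neq0$, the mean value theorem and \eqref{lin} give
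\begin{equation}\label{small}
\frac{f(x^k+d^k)-f(x^k)-\alpha\nabla f(x^k)^\top d^k}{t_k}\to-(1-\alpha)\nabla f(x)^\top\nabla^2\Phi(x)^{-1}\nabla f(x)<0 .
\end{equation}
Taking $x^k$ constant shows that backtracking terminates.

By \eqref{armijo}, $f(u^k)$ decreases to some $\delta\ge0$. Suppose that $\delta>0$, and choose a ball $\{\|u\|\le r\}\subset\Omega$ on which $f\le\delta$. With $g_k=\nabla f(u^k)$, convexity gives
\[
g_k^\top u^k-r\|g_k\|\ge f(u^k)-f(rg_k/\|g_k\|)\ge0 .
\]
Let $D_k=\Phi(0)-\Phi(u^k)+\nabla\Phi(u^k)^\top u^k\ge0$. The convexity of $\Phi$, the update and \eqref{armijo} yield
\begin{align*}
D_{k+1}-D_k&\le\bigl(\nabla\Phi(u^{k+1})-\nabla\Phi(u^k)\bigr)^\top u^{k+1}=-\eta_kg_k^\top(u^k+\Du)\\
&\le-r\eta_k\|g_k\|+\bigl(f(u^k)-f(u^{k+1})\bigr)/\alpha .
\end{align*}
Hence $\sum_k\eta_k\|g_k\|<\infty$, so $\nabla\Phi(u^k)$ converges. Its limit is $\nabla\Phi(x)$ for some $x\in\Omega$, and strong convexity gives $u^k\to x$. As $f(x)=\delta>0$, we have $g_k\to\nabla f(x)\ne0$, and so $\eta_k\to0$. This is impossible if $\inf_k\eta_k>0$. Under backtracking it means that $t_k=\eta_k/\theta$ was rejected for all large $k$, contrary to \eqref{small}.

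Thus $f(u^k)\to0$. For each small $\rho>0$, convexity gives $f\ge\min_{\|u\|=\rho}f(u)>0$ outside the ball of radius $\rho$. Therefore $u^k\to0$.
\end{proof}

\subsection{Local convergence}\label{sec:local}
We first show that the unit step lands superlinearly close to the solution, whether or not the algorithm takes it.

\begin{lemma}\label{lem}
Suppose that $\nabla f$ is differentiable at $u^*$, that $\nabla^2f(u^*)$ is positive definite on $\ker A$, and that \eqref{DM} holds. If $u^k\to u^*$, then the unit steps $d^k=d(u^k,1)$ satisfy $d^k\sim u^*-u^k$.
\end{lemma}

\begin{proof}
After the reduction, $H=\nabla^2f(0)$ and $B=\nabla^2\Phi(0)$ are positive definite. By \eqref{DM}, the update and the definition of $H$,
\begin{equation}\label{chain}
H\Du\sim G_k\Du=\nabla\Phi(u^{k+1})-\nabla\Phi(u^k)=-\eta_k\nabla f(u^k)\sim-\eta_kHu^k .
\end{equation}
Cancel $H$ to get $\Du/\eta_k\sim-u^k$. Since $\nabla f(u^k)\to0$, we may use \eqref{lin} with $t_k=1$ and with $t_k=\eta_k$:
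\[
Bd^k\sim-\nabla f(u^k)\sim B\Du/\eta_k\sim-Bu^k .
\]
Now cancel $B$.
\end{proof}

\begin{theorem}[Superlinear convergence]\label{thm}
Suppose that $\nabla f$ is differentiable at $u^*$, that $\nabla^2f(u^*)$ is positive definite on $\ker A$, and that the iterates of \eqref{MD} satisfy \eqref{DM}. Let $\eta_k=1$ whenever the unit step is acceptable, and let $u^k\to u^*$; the latter is automatic for the stepsizes of Proposition~\ref{prop}. Then the unit step is acceptable for all large $k$, and
\[
\|u^{k+1}-u^*\|=o(\|u^k-u^*\|).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem} says that $u^k+d^k=o(\|u^k\|)$. Since $\nabla f(u)=Hu+o(\|u\|)$, and hence $f(u)=\frac12u^\top Hu+o(\|u\|^2)$, we obtain
\[
f(u^k+d^k)-f(u^k)-\alpha\nabla f(u^k)^\top d^k=\bigl(\alpha-\tfrac12\bigr)(u^k)^\top Hu^k+o(\|u^k\|^2).
\]
This is negative for all large $k$. For those $k$ the unit step is taken, and $u^{k+1}=u^k+d^k=o(\|u^k\|)$.
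\end{proof}

If $f$ is $\beta$-strongly convex with Lipschitz Hessian near $u^*$, then $\nabla^2f(u^*)\succeq\beta I$. So Theorem~\ref{thm} contains \cite[Theorem~6]{WY}, together with the acceptance of the unit step on which that theorem rests.

\begin{remark}
The matrix $G_k$ depends on the stepsize, so one could impose \eqref{DM} on the trial steps $d^k$ instead of the steps actually taken. The proof of \cite[Lemma~1]{WY} uses it in that form. Theorem~\ref{thm} holds under this reading too: \eqref{chain}, with $d^k$ and $1$ in place of $\Du$ and $\eta_k$, gives Lemma~\ref{lem} at once.
\end{remark}

\begin{remark}
Under the hypotheses of Lemma~\ref{lem}, and for any stepsizes in $(0,1]$, the chain \eqref{chain} gives
\[
u^{k+1}-u^*=(1-\eta_k)(u^k-u^*)+o(\|u^k-u^*\|).
\]
The convergence is therefore superlinear exactly when $\eta_k\to1$.
\end{remark}

\section{Examples}\label{sec:ex}

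\subsection{The role of the stepsize}
On $\RR$, with no constraint, take $f(u)=u^2/2+u^4/4$ and $\Phi(u)=u^2/2$. Then $f$ is smooth and strongly convex, and \eqref{DM} holds because $G_k=f''(0)=1$. With $\eta_k\equiv1$ the iteration is $u^{k+1}=-(u^k)^3$, which cycles if $u^0=1$. With $\eta_k\equiv\frac12$ it is $u^{k+1}=(u^k-(u^k)^3)/2$, which converges only linearly from $u^0\in(0,1)$. So convergence must be assumed or enforced, and some condition on the stepsizes is needed.

\subsection{An entropic problem on the simplex}
Let $n\ge2$, $\Omega=(0,1)^n$, $A=\mathbf 1^\top$, $b=1$, and
\[
\Phi(u)=\sum_{i=1}^nu_i\log u_i,\qquad f(u)=\Phi(u)+\sum_{i=1}^n\bigl|u_i-\tfrac1n\bigr|^{5/2}.
\]
The mirror step is solved by exponentiating and normalizing, and $u^*=\mathbf 1/n$. The Hessian of $f$ is not Lipschitz near $u^*$, so \cite[Theorem~6]{WY} does not apply. With backtracking, Proposition~\ref{prop} gives $u^k\to u^*$ from every feasible start. Then $G_k\to nI=\nabla^2f(u^*)$, so \eqref{DM} holds, and the convergence is superlinear by Theorem~\ref{thm}.

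\section{Conclusion}\label{sec:end}
Under the Dennis--Mor\'e condition, a mirror step with stepsize $\eta_k$ is asymptotically equivalent to $\eta_k(u^*-u^k)$. This follows by cancelling the Hessian at the solution, and it accounts for both the acceptance of the unit step and the superlinear rate. No Lipschitz constant, multiplier or residual estimate enters the argument.

\end{document}
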